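# HOFFMAN BOUNDS AND STABILITY WITHOUT CONSTRAINT QUALIFICATIONS: THE CONVEX POLYNOMIAL CASE

Claude

*Autonomous unpublished manuscript*

Hoffman's error bound, with one constant for all consistent right-hand sides, is extended to systems of convex polynomial inequalities. No constraint qualification is assumed. The bound has a polynomial weight and the Hölder exponent $d^{-s}$, where $d$ bounds the degrees and the "depth" $s$ is at most the number of nonlinear constraints. The exponent is best possible for even $d$, and for rational data the constant has polynomial length. It follows that the least-norm optimal solution of a rational convex polynomial program with finite optimal value can be computed to $p$ binary places in time polynomial in $p$, $d^s$ and the input length. For convex analytic data, a sequence of linear programs at an optimal point gives the decrease of the optimal value, up to constant factors, under all small relaxations of the constraints. At a feasible point, the same procedure gives the exact local error bound exponent, which is always the reciprocal of an integer.

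*Key words:* Convex Programming, Error Bounds, Stability, Faithfully Convex, Perturbation Function, Polynomial Time.

## 1. Introduction

The subject of this paper is the family of programs

$$(\mathrm P_b)\qquad \begin{array}{l} f^0(x)\to\min\\ \text{s.t.}\quad f^k(x)\le b_k,\quad k\in\mathcal P=\{1,\dots,m\},\end{array}$$

in which $f^0,\dots,f^m:R^n\to R$ are convex. We write $S(b)$, $\mu(b)$ and $X(b)$ for the feasible set, the optimal value and the optimal set, and put

$$\mathcal B=\{b: S(b)\ne\emptyset\},\qquad r(x,b)=\max\{0,\ f^1(x)-b_1,\dots,f^m(x)-b_m\}.$$

Wolkowicz [23] showed that, for differentiable faithfully convex constraints, either all feasible points are regular for the Kuhn–Tucker theory or none is. He gave a linear test that decides which case occurs, and a substitution that restores Slater's condition. He also pointed out the cost of irregularity. At an optimum without multipliers $\mu$ has infinite slope, and a computed solution can lie far from the true one. Two questions remain. Can the true solution be found efficiently nevertheless? And exactly how unstable is a given program?

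For linear constraints the basic tool is Hoffman's bound [11],

$$\operatorname{dist}(x,S(b))\le H\,r(x,b).\tag{1.1}$$

Its strength is that $H$ does not depend on $b$ and, for rational data, has polynomial length.

Nonlinear versions of (1.1) include those of Luo and Luo [14], of Wang and Pang [22] for convex quadratic systems, of Li [13] for one convex polynomial, and of Borwein, Li and Yao [5] for several. For convex polynomials of degree at most $d$, the sharp local exponent $d^{-n}$ was recently obtained in [7]. These results concern a fixed right-hand side. For varying $b$, continuity of $S(b)$ is known [3]. To our knowledge, no bound for convex polynomial systems has retained both features of Hoffman's constant.

Our main result, Theorem 5.1, retains both. If the constraints are convex polynomials of degree at most $d$, where $d\ge2$, then

$$\operatorname{dist}(x,S(b))\le (CR)^{d^{2s}}\Big(\frac{r(x,b)}{R}\Big)^{1/d^{s}},\qquad R=1+\|x\|+r(x,b),\tag{1.2}$$

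for all $x\in R^n$ and all $b\in\mathcal B$. The constant $C$ depends only on the polynomials and has polynomial length for rational data. The *depth* $s$ is at most $n$ and at most the number of nonlinear constraints. It is at most 1 if every constraint is affine or strictly convex. For $s=0$, (1.2) is (1.1). Sharp Hölder estimates for $\mu$ and $X$ are given in Theorem 5.2.

Since $C$ does not depend on $b$, we may put the unknown, and usually irrational, optimal value on the right-hand side. This answers the first question for bounded depth. Given a feasible rational convex polynomial program, one can detect unboundedness or find a point within $2^{-p}$ of its least-norm optimal solution, in time polynomial in the input length, $d^s$ and $p$ (Theorem 6.1). No Slater point, multiplier or bound on the solution is needed. The closest earlier results are Khachiyan's bounds on the size of solutions [12] and the polynomial algorithm of Slot, Steurer and Wiedmer [20], which finds a point of nearly optimal value for a convex polynomial over a polyhedron. Theorem 6.1 controls the distance to the solution and allows nonlinear constraints. It does not decide feasibility.

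Section 7 answers the second question for convex analytic data and nonnegative perturbations. We order the steps of the reduction algorithm of [1, 23] by the size of the errors they permit. Upper estimates from successive reduction steps go back to [21, 22]. The ordering makes these estimates two-sided. It yields $\mu(0)-\mu(\epsilon)$ up to constant factors for all small $\epsilon\ge0$ (Theorem 7.1), and the exact local error bound exponent $1/N$ (Theorem 7.2). The integer $N$ is the same at every feasible point, and the regular case of [23] is $N=1$.

Section 2 collects the preliminaries and Section 3 defines the depth. Section 4 contains the midpoint argument on which (1.2) rests.

## 2. Preliminaries

Norms are Euclidean unless marked otherwise. A convex function $f:R^n\to R$ is *faithfully convex* if, whenever it is affine on a segment, it is affine on the line through that segment. Convex analytic functions have this property. By Rockafellar's representation [16], there are then a subspace $L_f$ and a vector $a_f$ such that

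$$f(x+v)=f(x)+a_f\cdot v\qquad(x\in R^n,\ v\in L_f),\tag{2.1}$$

and $f$ is strictly convex on every line whose direction is not in $L_f$. The directions of constancy of $f$ form the subspace $D_f^{=}=L_f\cap a_f^\perp$. If $f$ is differentiable, we take $a_f=\nabla f(0)$, and $L_f$ consists of those $v$ for which $\nabla f(\cdot)\cdot v$ is constant.

The *midpoint gap* of $f$ is

$$\Delta_f(z,y)=\tfrac12 f(z)+\tfrac12 f(y)-f\big(\tfrac12(z+y)\big)\ge0.$$

For $f=f^k$ we write $L_k$, $a_k$, $D_k^=$ and $\Delta_k$.

For polynomial data, $d$ is the larger of 2 and the largest degree. Rational polynomials are encoded by their nonzero coefficients in binary and their exponent vectors in unary. The total length is $\ell$, so that $n,m,d\le\ell$. A constant is called *short* if, for rational data, it is at most $2^{\ell^c}$ with an absolute constant $c$.

We use two standard facts about linear inequalities.

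**Lemma 2.1** ([11]; for the size of the constant see [18, Chapter 10]). *For every matrix $A$ there is a number $H(A)$ such that*

$$\operatorname{dist}(u,\{v:Av\le\beta\})\le H(A)\,\|(Au-\beta)_+\|_\infty$$

*for all $u$ and all real $\beta$ for which the set is nonempty. For rational $A$, $\log H(A)$ can be bounded by a polynomial in the encoding length of $A$.*

**Lemma 2.2** (see [18]). *Let $V$ be a subspace, and consider the system $h\in V$, $c_k\cdot h\le0$ $(k\in J)$. Let $I$ be its equality set, that is, the set of $k$ with $c_k\cdot h=0$ for every solution $h$. Then some solution has $c_k\cdot h<0$ for all $k\in J\setminus I$, and there are $\lambda_k>0$ $(k\in I)$ with $\sum_{k\in I}\lambda_kc_k\in V^\perp$. For rational data, $I$ and such $h$ and $\lambda$ can be found in polynomial time.*

The next lemma says that a chord with a small midpoint gap is almost parallel to $L_f$. Related growth estimates appear in [2, 20].

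**Lemma 2.3.** *Let $f$ be a convex polynomial of degree at most $d$. There is a short constant $C\ge1$ such that, whenever $T\ge1$ and $\|z\|\le T$:*

(a) *$|f(z)|\le CT^d$ and $\|\nabla f(z)\|\le CT^{d-1}$;*

(b) *for all $y\in R^n$ and $t>0$,*

$$t\,\operatorname{dist}(y-z,L_f)\le C\big(T^d+\Delta_f(z,y)\max\{t^2,t^d\}\big).$$

**Proof.** Part (a) follows by estimating each monomial. For (b), put $h=y-z$, $\gamma=\Delta_f(z,y)$, $\varphi(t)=f(z+th)$ and

$$\psi(t)=(1-t)\varphi(0)+t\varphi(1)-\varphi(t).$$

The polynomial $\psi$ is concave and vanishes at 0 and 1, and $\psi(t)+\psi(1-t)\le2\psi(\frac12)=2\gamma$. Hence $0\le\psi\le2\gamma$ on $[0,1]$. By Lagrange interpolation at $0,1/d,\dots,1$, the absolute values of its coefficients sum to at most $K\gamma$, where $K=2(d+1)(2d)^d$. Therefore

$$\varphi(t)+\varphi(-t)-2\varphi(0)=-\psi(t)-\psi(-t)\le2K\gamma\max\{t^2,t^d\}.\tag{2.2}$$

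Let $w\in\{0,\dots,d\}^n$. Convexity gives

$$\varphi(\pm t)\ge f(w)+\nabla f(w)\cdot(z\pm th-w),\qquad \varphi(\mp t)\ge f(0)+\nabla f(0)\cdot(z\mp th).$$

Add these inequalities and use (2.2) and (a). With a short constant $C'$,

$$t\,|(\nabla f(w)-\nabla f(0))\cdot h|\le C'T^d+2K\gamma\max\{t^2,t^d\}.\tag{2.3}$$

A polynomial of degree at most $d$ that is constant on the grid $\{0,\dots,d\}^n$ is constant. So a vector is orthogonal to all the vectors $\nabla f(w)-\nabla f(0)$ exactly when it lies in $L_f$. At most $n$ of them form the rows of a matrix $G_f$ with null space $L_f$. For rational $f$, this matrix has polynomial length. Lemma 2.1 bounds $\operatorname{dist}(h,L_f)$ by a short multiple of $\|G_fh\|_\infty$, and (b) follows from (2.3). ∎

The last lemma is needed only in Section 7. It is essentially due to Schulz [19], and we include a proof. Let $f$ be convex and analytic on $R^n$, and put

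$$g(h)=f(h)-f(0)-\nabla f(0)\cdot h\ge0.$$

The *order* of $h$ is the order of vanishing of $t\mapsto g(th)$ at 0. It is an even integer $\ge2$ or $\infty$. For even $j\ge0$, let $W^j$ be the set of vectors of order greater than $j$.

**Lemma 2.4.** *The sets $W^j$ are subspaces, and $W^j=L_f$ for all large $j$. Fix an even $d\ge 2$ with $W^d=L_f$. There are $C,\eta>0$ such that $g(h)\le\eta$ implies*

$$\operatorname{dist}(h,W^j)\le C\,g(h)^{1/j},\qquad j=2,4,\dots,d.$$

**Proof.** The inequality $0\le g(t(h+h'))\le\frac12g(2th)+\frac12g(2th')$ shows that $W^j$ is a subspace. These subspaces decrease, and by analyticity their intersection is $L_f$. This proves the first assertion.

By (2.1), $g$ is invariant under translation by $L_f$. We may therefore work in

$$L_f^\perp=U_2\oplus U_4\oplus\dots\oplus U_d,$$

where $U_j$ is the orthogonal complement of $W^j$ in $W^{j-2}$. Nonzero vectors of $U_j$ have order $j$. Write $h=\sum h_j$ accordingly, and let $\delta_\tau h=\sum\tau^{1/j}h_j$. For fixed $h$, convexity gives

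$$0\le g(\delta_\tau h)\le\max_j g(d\,\tau^{1/j}h_j)=O(\tau)\qquad(\tau\downarrow0).$$

Group the Taylor series of $g$ into polynomials $\Gamma_w$ with $\Gamma_w(\delta_\tau h)=\tau^w\Gamma_w(h)$. The estimate forces $\Gamma_w=0$ for $w<1$. Hence $g(\delta_\tau h)/\tau\to\Gamma_1(h)$ uniformly on bounded sets.

The polynomial $\Gamma_1$ is convex, nonnegative, and positive on each $U_j\setminus\{0\}$. Its zero set is convex, contains 0, and contains the line through any two of its points. It is thus a subspace. Being invariant under $\delta_\tau$, it is the sum of its intersections with the $U_j$, and so equals $\{0\}$.

By compactness of $\{h:\sum\|h_j\|^j=1\}$, there are $c,\tau_0>0$ such that $g(h)\ge c\sum\|h_j\|^j$ whenever the sum is at most $\tau_0$. As $g$ is nondecreasing along rays from 0, this applies whenever $g(h)<c\tau_0$. Finally, $\operatorname{dist}(h,W^j)\le\sum_{i\le j}\|h_i\|$, which gives the result. ∎

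## 3. The depth of the constraints

Suppose that $f^1,\dots,f^m$ are faithfully convex. Their *depth* is the largest $s$ for which there are indices $k_1,\dots,k_s$ with

$$R^n\supsetneq L_{k_1}\supsetneq L_{k_1}\cap L_{k_2}\supsetneq\dots\supsetneq L_{k_1}\cap\dots\cap L_{k_s}.\tag{3.1}$$

The depth involves neither $b$ nor a feasible point. It is at most $n$, and at most the number of distinct proper subspaces among the $L_k$. Affine constraints have $L_k=R^n$ and do not count. Strictly convex constraints all have $L_k=\{0\}$.

If one index is removed from (3.1), the inclusions stay strict. So adding one function raises the depth by at most 1.

The following familiar examples limit what can be proved in terms of $d$ and $s$. In both, $d$ is even and the depth is $s\ge1$.

**Example 3.1** (see [5]). Take the constraints

$$x_1^d\le t,\qquad x_k^d-x_{k-1}\le0\quad(k=2,\dots,s).$$

For $t=0$ the only solution is the origin. For $t>0$ the point with $x_k=t^{1/d^k}$ is feasible, and it minimizes $-x_s$. So a residual $t$ is compatible with a distance of at least $t^{1/d^s}$. The optimal value and the optimal solution also move by at least this amount.

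**Example 3.2** (Khachiyan). Take $x_1\ge\rho\ge2$ and $x_{k+1}\ge x_k^d$ for $k=1,\dots,s$. The origin has residual $\rho$, while every solution has norm at least $\rho^{d^s}$.

## 4. A basic lemma

A *flat* is an intersection of some of the subspaces $L_k$, the empty intersection being $R^n$. For a flat $M$, let $J(M)=\{k\in\mathcal P:M\subset L_k\}$.

There are finitely many flats. By Lemma 2.1, there is therefore an $H\ge1$ such that, for every flat $M$, every $u\in M$ and every $k$,

$$\operatorname{dist}(u,M\cap L_k)\le H\operatorname{dist}(u,L_k),\tag{4.1}$$

and such that, whenever $Q=\{v\in M:a_k\cdot v\le\beta_k\ (k\in J(M))\}$ is nonempty,

$$\operatorname{dist}(u,Q)\le H\max_{k\in J(M)}(a_k\cdot u-\beta_k)_+.\tag{4.2}$$

An empty maximum is read as 0. For polynomials $H$ is short, because the flats are null spaces of stacks of the matrices $G_{f^k}$ from the proof of Lemma 2.3.

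Fix $b\in\mathcal B$ and $y\in S(b)$, and put

$$\Pi(M)=\{z\in y+M: f^k(z)\le b_k\ \text{ for all } k\in J(M)\}.$$

By (2.1), this is a polyhedron containing $y$. Its constraint matrix depends on neither $y$ nor $b$. This is the source of the uniformity in (1.2).

**Lemma 4.1.** *Let the constraints be faithfully convex, let $y\in S(b)$, and let $M$ be a flat.*

(a) *For every $x\in y+M$ there is a $z\in\Pi(M)$ with $\|z-x\|\le H\,r(x,b)$.*

(b) *If $z\in\Pi(M)$ and $\frac12(y+z)\notin S(b)$, then there is an index $k$ with $M\not\subset L_k$ and $\Delta_k(z,y)\le\frac12r(z,b)$.*

**Proof.** (a) Apply (4.2) with $u=x-y$ and $\beta_k=b_k-f^k(y)$. The set $Q$ contains 0, and $a_k\cdot u-\beta_k=f^k(x)-b_k$ for $k\in J(M)$.

(b) Let $k$ be a constraint that the midpoint violates. Then $k\notin J(M)$, since otherwise both $y$ and $z$ would satisfy it. Moreover,

$$\Delta_k(z,y)\le\tfrac12\big(b_k+r(z,b)\big)+\tfrac12b_k-b_k.\qquad∎$$

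Thus either the midpoint is feasible, or $z-y$ is close to a smaller flat. We now iterate this alternative.

**Lemma 4.2.** *Let the constraints be convex polynomials. There is a short constant $C\ge1$, depending only on them, with the following property. Let $y\in S(b)$, let $M_0$ be a flat, and let $R\ge1$ and $0\le\theta\le1$. Suppose that*

$$x\in y+M_0,\qquad\|x\|\le R,\qquad r(x,b)\le R\theta.$$

*Then there are $j\ge0$, a chain $M_0\supsetneq\dots\supsetneq M_j$ with $M_i=M_{i-1}\cap L_{k_i}$, and a point $z\in y+M_j$ such that*

$$\tfrac12(y+z)\in S(b)\qquad\text{and}\qquad\|z-x\|\le(CR)^{d^{2j}}\theta^{1/d^j}.$$

**Proof.** If $\theta=0$, take $j=0$ and $z=x$. Let $\theta>0$. The symbol $\lesssim$ will hide factors that depend only on the polynomials. They are short because $H$ and the constants of Lemma 2.3 are short and $d\le\ell$.

Suppose that $z\in\Pi(M)$ satisfies $\|z-x\|\le T\eta$, where $T\ge R$ and $\theta\le\eta\le1$, and that $\frac12(y+z)\notin S(b)$. Since $\|z\|\le2T$, Lemma 2.3(a) gives $r(z,b)\lesssim T^d\eta$. By Lemma 4.1(b), there is a $k$ with $M\not\subset L_k$ and $\Delta_k(z,y)\lesssim T^d\eta$. Lemma 2.3(b), with $t=\eta^{-1/d}\ge1$, yields

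$$\operatorname{dist}(z-y,L_k)\lesssim T^d\eta^{1/d}.$$

By (4.1), there is a point $x'\in y+(M\cap L_k)$ with $\|x'-x\|\lesssim T^d\eta^{1/d}$. Both $x$ and $x'$ have norm $\lesssim T^d$, so Lemma 2.3(a) gives

$$r(x',b)\lesssim T^{d(d-1)}\,T^d\eta^{1/d}=T^{d^2}\eta^{1/d}.$$

Lemma 4.1(a), applied to $x'$, now provides a point

$$z'\in\Pi(M\cap L_k)\qquad\text{with}\qquad\|z'-x\|\le C_1T^{d^2}\eta^{1/d},\tag{4.3}$$

where $C_1\ge1$ is short.

Start from a point $z_0\in\Pi(M_0)$ with $\|z_0-x\|\le HR\theta$, which exists by Lemma 4.1(a). Repeat step (4.3) as long as the midpoint is infeasible. The dimension of the flat drops each time, so the process stops. After $i$ steps,

$$\|z_i-x\|\le T_i\,\theta^{1/d^i},\qquad T_0=HR,\quad T_{i+1}=C_1T_i^{d^2}.$$

Since $C_1T_{i+1}\le(C_1T_i)^{d^2}$, we have $T_i\le(C_1HR)^{d^{2i}}$. Take $C=C_1H$. ∎

No bound on $\|y\|$ was used in this proof.

## 5. Error bounds and stability

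**Theorem 5.1.** *Let $f^1,\dots,f^m$ be convex polynomials of degree at most $d$, where $d\ge 2$, and of depth $s$. There is a constant $C\ge1$, depending only on these polynomials, such that for all $b\in\mathcal B$ and all $x\in R^n$,*

$$\operatorname{dist}(x,S(b))\le (CR)^{d^{2s}}\Big(\frac{r(x,b)}{R}\Big)^{1/d^{s}},\qquad R=1+\|x\|+r(x,b).$$

*For rational polynomials, $\log C$ is bounded by a fixed polynomial in their encoding length. The vector $b$ need not be rational.*

**Proof.** Let $y$ be the point of $S(b)$ nearest to $x$. Apply Lemma 4.2 with $M_0=R^n$ and $\theta=r(x,b)/R$. The resulting chain has length $j\le s$. Since $\frac12(y+z)$ is feasible,

$$\|y-x\|\le\big\|\tfrac12(y+z)-x\big\|\le\tfrac12\|y-x\|+\tfrac12\|z-x\|.\tag{5.1}$$

Hence $\|y-x\|\le\|z-x\|\le(CR)^{d^{2s}}\theta^{1/d^s}$. ∎

**Remark 5.1.** For even $d$, Example 3.1 shows that the exponent $1/d^s$ cannot be increased. Example 3.2 shows that the exponent $d^{2s}$ of the weight cannot be lowered below $d^s$. We do not determine its best value.

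**Remark 5.2.** By Theorem 5.1, $\operatorname{dist}(0,S(b))$ is bounded on bounded subsets of $\mathcal B$. So $\mathcal B$ is closed. The same holds for the *augmented system*, in which $f^0$ is one more constraint. Hence a finite optimal value is attained, which is Belousov's theorem (see [4]). The solution set of the augmented system with right-hand side $(\mu(b),b)$ is $X(b)$.

To use the augmented system, we need a lower bound on $\mu$. The deletion of constraints in the next proof is a known device (compare [6, 17]).

**Lemma 5.1.** *Let $f^0,\dots,f^m$ be convex polynomials. Either $\mu(b)=-\infty$ for all $b\in\mathcal B$, or there is a short constant $\Lambda$ with*

$$\mu(b)\ge-\Lambda(1+\|b\|)\qquad\text{for all } b\in\mathcal B.$$

*For rational data, one can decide in polynomial time which case holds.*

**Proof.** Start with $J=\{0,\dots,m\}$ and consider the system

$$v\in M:=\bigcap_{k\in J}L_k,\qquad a_k\cdot v\le0\quad(k\in J).$$

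If a solution has $a_0\cdot v<0$, then by (2.1) the program with constraints $J\setminus\{0\}$ is unbounded whenever it is feasible.

Otherwise, if a solution has $a_k\cdot v<0$ for some $k\ne0$, delete $k$ from $J$ and repeat. The deletion does not change the optimal value. Indeed, a point satisfying the remaining constraints can be moved along $v$ until it satisfies constraint $k$, and no function indexed by $J$ increases on the way.

For rational data these steps take polynomial time. The subspace $L_k$ is obtained by equating to zero the nonconstant coefficients of $\nabla f^k(\cdot)\cdot v$, and Lemma 2.2 then applies.

If unboundedness is never found, we end with a system whose equality set is $J$. Lemma 2.2 gives $\lambda_k>0$ $(k\in J)$, with $\lambda_0=1$ and $\sum\lambda_ka_k\in M^\perp$. For rational data they have polynomial length. The convex polynomial $F=\sum_{k\in J}\lambda_kf^k$ has $L_F=M$ and is constant along $M$.

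Let $C$ be the constant of Lemma 2.3 for $F$. Suppose that $y\in M^\perp$ and $F(y)\le F(0)$. Then

$$\Delta_F(0,y)\le F(0)-F(y/2)\le C\|y\|.$$

Lemma 2.3(b), with $z=0$, $T=1$ and $t=1/(2C^2)$, gives $t\|y\|\le C+\frac12t\|y\|$. So $\|y\|\le4C^3$, and $F(y)\ge F(0)-C\|y\|\ge-5C^4$. It follows that $F\ge-5C^4$ on $R^n$. Therefore $\mu(b)\ge-5C^4-\sum_{k\in J\setminus\{0\}}\lambda_kb_k$. ∎

The next theorem extends the Lipschitz stability of linear programs (see [15]).

**Theorem 5.2.** *Let $f^0,\dots,f^m$ be convex polynomials of degree at most $d$, and suppose that $\mu$ is finite at some point. Let $s$ be the depth of the constraints, and let $s'\le s+1$ be the depth of the augmented system. Then $X(b)\ne\emptyset$ for all $b\in\mathcal B$. For each $\rho>0$ there is a $K$ such that, for all $b,b'\in\mathcal B$ of norm at most $\rho$:*

(a) $|\mu(b)-\mu(b')|\le K\|b-b'\|^{1/d^s}$;

(b) *$\operatorname{dist}(x,X(b))\le K\|b-b'\|^{1/d^{s'}}$ for every $x\in X(b')$ with $\|x\|\le\rho$.*

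**Proof.** The constants below depend only on $\rho$ and the polynomials. By Lemma 5.1 and Remark 5.2, $X(b)\neq\emptyset$, and the residual of the origin in the augmented system is bounded. By Theorem 5.1, $X(b)$ contains a point of bounded norm, and so does $X(b')$. Put $\epsilon=\|b-b'\|$. The left sides of (a) and (b) are bounded, so we may assume that $\epsilon\le1$.

(a) A point of $X(b')$ of bounded norm has residual at most $\epsilon$ for $b$. It is therefore within $O(\epsilon^{1/d^s})$ of $S(b)$. So $\mu(b)\le\mu(b')+O(\epsilon^{1/d^s})$, and the roles of $b$ and $b'$ can be exchanged.

(b) Let $y$ be the point of $X(b)$ nearest to $x$. Its norm is bounded. First apply Lemma 4.2 with right-hand side $b'$, feasible point $x$, starting point $y$ and flat $R^n$. We obtain a chain of some length $j$, ending in a flat $M$, and a point $z'\in x+M$ with

$$\tfrac12(x+z')\in S(b'),\qquad\|z'-y\|=O(\delta),\qquad\delta=\epsilon^{1/d^j}.$$

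Since $x$ is optimal for $b'$ and $f^0$ is convex,

$$f^0(x)\le f^0(z')\le\mu(b)+O(\delta).$$

The point $\tilde x=x+y-z'$ lies in $y+M$ and is within $O(\delta)$ of $x$. Its residual in the augmented system with right-hand side $(\mu(b),b)$ is therefore $O(\delta)$.

Now apply Lemma 4.2 to this system, with feasible point $y$, starting point $\tilde x$ and flat $M$. The chain is extended by $j'$ further steps, so $j+j'\le s'$. We obtain a point $z$ with

$$\tfrac12(y+z)\in X(b),\qquad\|z-x\|=O(\epsilon^{1/d^{j+j'}}).$$

As in (5.1), $\|y-x\|\le\|z-x\|$. ∎

Both exponents are attained in Example 3.1, where $s'=s$.

## 6. Computing the true solution

In this section $b=0$ and $\mu=\mu(0)$. When $\mu$ is finite, $x^*$ denotes the optimal solution of least norm.

**Theorem 6.1.** *There is an algorithm with the following specification. Its input consists of rational convex polynomials $f^0,\dots,f^m$ with $S(0)\ne\emptyset$, an upper bound $s$ on the depth of the constraints, and an integer $p\ge1$. It either reports correctly that $\mu=-\infty$, or returns a rational point $\hat x$ with*

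$$\|\hat x-x^*\|\le2^{-p}.$$

*Its running time on a Turing machine is polynomial in $\ell$, $d^s$ and $p$.*

**Proof.** Use Lemma 5.1 to decide whether $\mu=-\infty$, and suppose that it is not. Call a number *moderate* if it is at most $2^{(\ell d^s)^c}$ for an absolute constant $c$. The algorithm uses such a power of 2 in place of each moderate number below.

By Lemma 5.1, the origin has a short residual in the augmented system with right-hand side $(\mu,0)$. This system has depth at most $s+1$. So Theorem 5.1 gives a moderate $\rho\ge\|x^*\|$. Let $Q=[-\rho,\rho]^n$.

There is a moderate $K\ge1$ such that, for $x\in Q$ and $0<\eta\le1$,

$$r(x,0)\le\eta\ \Longrightarrow\ f^0(x)\ge\mu-K\eta^{1/d^s},\tag{6.1}$$

$$r(x,0)\le\eta,\quad f^0(x)\le\mu+\eta,\quad\|x\|^2\le\|x^*\|^2+\eta\ \Longrightarrow\ \|x-x^*\|\le K\eta^{1/d^{s+2}}.\tag{6.2}$$

The first implication follows from Theorem 5.1 and Lemma 2.3(a). The second is Theorem 5.1 for the system

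$$f^k(x)\le0\ \ (k\in\mathcal P),\qquad f^0(x)\le\mu,\qquad\|x\|^2\le\|x^*\|^2,$$

which has depth at most $s+2$ and the single solution $x^*$. The unknown real numbers $\mu$ and $\|x^*\|^2$ occur only on the right-hand side, so they do not affect the constant.

We use the following subroutine. Consider a rational convex polynomial program with objective $F$ and residual $r$, for which $x^*$ is feasible. Let $0<\eta\le1$ be rational, and let $U$ be a moderate bound for $|F|$ on $Q$. The ellipsoid method [10, Section 4.3] finds a rational point $x\in Q$ that minimizes the convex function

$$F+(2U+1)\eta^{-1}r$$

over $Q$ to within $\eta$. Its running time is polynomial in the lengths of the data, of $\rho$ and of $\eta$. Comparison with $x^*$ gives

$$r(x)\le\eta,\qquad F(x)\le F(x^*)+\eta.\tag{6.3}$$

Put

$$\eta_1=(2^{-p}/K)^{d^{s+2}},\qquad\eta_2=\big(\eta_1/(4K)\big)^{d^s}.$$

Both numbers have length polynomial in $\ell$, $d^s$ and $p$.

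Apply the subroutine to $(\mathrm P_0)$ with accuracy $\eta_2$. By (6.1) and (6.3), its output $x^1$ satisfies $|f^0(x^1)-\mu|\le\eta_1/4$. So the rational number $\beta=f^0(x^1)+\eta_1/4$ lies in $[\mu,\mu+\eta_1/2]$.

Apply the subroutine again, with accuracy $\eta_1/2$, to the objective $\|x\|^2$ and the constraints $f^k\le0$ $(k\in\mathcal P)$ and $f^0\le\beta$. The point $x^*$ is feasible for this program. By (6.3), the output $\hat x$ satisfies the hypotheses of (6.2) with $\eta=\eta_1$. Hence $\|\hat x-x^*\|\le2^{-p}$. ∎

**Remark 6.1.** One may always take for $s$ the number of distinct proper subspaces among the $L_k$. The running time is thus polynomial in $\ell$ and $p$ for any number of affine and strictly convex constraints together with a fixed number of others. For fixed $d$, one may allow $O(\log\ell)$ others.

Exponential dependence on $s$ cannot be avoided, since the output in Example 3.2 has at least $d^s$ bits. The next example, in the spirit of [8], shows that a difficulty remains even when the output is short.

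**Example 6.1.** Let $\alpha_1,\dots,\alpha_q,\kappa$ be positive integers, and let $\gamma=\sum\sqrt{\alpha_i}-\kappa$. Deciding whether $\gamma>0$ is the square-root sum problem.

The number $\gamma$ is an algebraic integer of degree at most $2^q$, whose conjugates have modulus at most $\kappa+\sum\alpha_i$. So $\gamma>0$ implies $\gamma\ge2^{-2^e}$, for an integer $e\ge1$ that is polynomial in the input length. Minimize $v$ subject to

$$v\ge0,\quad y_i^2\le\alpha_i,\quad w_0\le\textstyle\sum y_i-\kappa+v,\quad w_j^2\le w_{j-1}\ (1\le j\le e),\quad u\ge A(\tfrac12-w_e).$$

If $\gamma\le0$, every optimal solution has $w=0$, so $\|x^*\|\ge A/2$. If $\gamma>0$, there is an optimal solution with $u=v=0$ and $w_j=2^{-2^{e-j}}$, so $\|x^*\|^2\le\sum\alpha_i+e+1$. For $A=2(\sum\alpha_i+e+4)$, any point within distance 1 of $x^*$ decides which case holds.

## 7. The exact order of instability

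We now turn from bounds valid for all right-hand sides to the exact behaviour of one program. In this section the functions are convex and analytic on $R^n$. We are given a point $\bar x\in S(0)$, which we translate to the origin.

Let $\mathcal K$ be the set of constraints binding at $\bar x$. When $\bar x$ is optimal and $\mu$ is under study, we normalize $f^0(0)=0$, add the index 0 to $\mathcal K$, and put $\epsilon_0=0$. For $k\in\mathcal K$ write

$$f^k(h)=c_k\cdot h+g_k(h),\qquad c_k=\nabla f^k(0).$$

Let $W_k^j$ be the subspaces of Lemma 2.4. Here $d\ge 2$ is an even integer with $W_k^d=L_k$ for all $k\in\mathcal K$.

The following procedure takes numbers $\epsilon_k\in[0,1)$, $k\in\mathcal K$. Its *state* consists of a subspace $V$ and index sets $E\subset A\subset\mathcal K$. Each $k\in E$ carries a *label* $\tau_k$. Two kinds of moves can be *pending*:

- the *admission* of an index $k\in\mathcal K\setminus A$, which has *level* $\epsilon_k$ and adds $k$ to $A$;
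- the *cut* $(k,j)$, for $k\in E$ and $j\in\{2,4,\dots,d\}$ with $V\not\subset W_k^j$, which has level $\tau_k^{1/j}$ and replaces $V$ by $V\cap W_k^j$.

*Initialization.* Put $V=R^n$ and $A=E=\emptyset$.

*Round $i$ $(i=1,2,\dots)$.* Stop if no move is pending. Otherwise carry out a pending move of least level, breaking ties by a fixed order, and call this level $\sigma_i$. Then find the equality set $I$ of the linear system

$$h\in V,\qquad c_k\cdot h\le0\quad(k\in A\setminus E).$$

Put $\tau_k=\sigma_i$ for $k\in I$, add $I$ to $E$, and replace $V$ by $\{h\in V:c_k\cdot h=0\ (k\in I)\}$.

Let $q$ be the number of rounds and $(V_i,A_i,E_i)$ the state after round $i$. We record four properties.

(i) Each cut lowers $\dim V$, so $q\le|\mathcal K|+n$. Each level has the form $\epsilon_k^{1/N}$, where $N$ is a product of at most $n$ even integers not exceeding $d$, possibly the empty product. So all levels tend to 0 with $\epsilon$.

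(ii) Moves created in round $i$ have level $\sigma_i^{1/j}\ge\sigma_i$. Hence $\sigma_1\le\dots\le\sigma_q$.

(iii) Only finitely many states can occur as $\epsilon$ varies. For each state $(V_i,A_i,E_i)$, Lemma 2.2 allows us to fix a vector

$$u_i\in V_i\qquad\text{with}\qquad c_k\cdot u_i<0\quad(k\in A_i\setminus E_i).$$

These conditions are open in $V_i$. So we may also require that $u_i$ lie in no proper subspace of $V_i$ that occurs in another state.

(iv) At the end, $A_q=\mathcal K$ and $V_q=\bigcap_{k\in E_q}D_k^=$. Indeed, no cut is pending, so $V_q\subset L_k\cap c_k^\perp=D_k^=$ for $k\in E_q$. Conversely, each subspace used to form $V_q$ contains one of these $D_k^=$. Consequently a small positive multiple of $u_q$ satisfies $f^k=0$ for $k\in E_q$ and $f^k<0$ for all other indices under consideration.

**Lemma 7.1.** *There are constants $C,c,\theta>0$ such that the following statements hold for all sufficiently small $\epsilon\ge0$.*

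(a) *If $f^k(h)\le\epsilon_k$ for all $k\in\mathcal K$, then*

$$\operatorname{dist}(h,V_i)\le C\sigma_i\quad(1\le i\le q),\qquad|c_k\cdot h|+g_k(h)\le C\tau_k\quad(k\in E_q).$$

(b) *For all $\alpha_1,\dots,\alpha_q\in[1,2]$, the point*

$$h=\theta\sum_{i=1}^q\alpha_i\sigma_iu_{i-1}$$

*satisfies $f^k(h)\le\epsilon_k$ for all $k\in\mathcal K$, and satisfies the nonbinding constraints strictly. If $k\in E_q$ and $\epsilon_k=0$, then $f^k(h)\le-c\tau_k$.*

**Proof.** Since there are finitely many states and moves, all constants below can be chosen independently of $\epsilon$.

(a) We use induction on the rounds. Let $V$ be the subspace just after the move of round $i$. We claim that $\operatorname{dist}(h,V)=O(\sigma_i)$. For an admission this follows from the induction hypothesis and (ii). For a cut $(k,j)$ we have $g_k(h)=O(\tau_k)$, which is small by (i). Lemma 2.4 gives

$$\operatorname{dist}(h,W_k^j)=O(\tau_k^{1/j})=O(\sigma_i),$$

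and the claim follows from Lemma 2.1.

Take the multipliers $\lambda_k>0$ $(k\in I)$ of Lemma 2.2. By the claim,

$$\Big|\sum_{k\in I}\lambda_k\,c_k\cdot h\Big|=O(\sigma_i).$$

Each $k\in I$ has been admitted, so $c_k\cdot h+g_k(h)\le\epsilon_k\le\sigma_i$. Since $g_k\ge0$, these relations give $|c_k\cdot h|=O(\sigma_i)$, and then $g_k(h)=O(\sigma_i)$, for all $k\in I$. By Lemma 2.1 again, $\operatorname{dist}(h,V_i)=O(\sigma_i)$.

(b) By (i), $h\to0$ as $\epsilon\to0$, so the nonbinding constraints hold strictly. Let $\theta\le1$; the constants in the next estimates do not depend on $\theta$. Fix $k\in\mathcal K$. Suppose that $k$ is admitted in round $a$ and labelled in round $e\ge a$. If it is never labelled, put $e=q$.

Consider the terms of $c_k\cdot h$. Those with $i\le a$ are $O(\theta\epsilon_k)$, since $\sigma_i\le\sigma_a=\epsilon_k$. Those with $a<i\le e$ are at most $-c'\theta\sigma_i$ for a constant $c'>0$, by (iii). Those with $i>e$ vanish.

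Next, convexity gives

$$g_k(h)\le\max_i g_k(q\theta\alpha_i\sigma_iu_{i-1}).$$

For $i\le e$, the $i$th term is $O(\theta^2\sigma_i^2)=O(\theta^2\sigma_e)$. For $i>e$, let $j$ be the order of $u_{i-1}$ for $g_k$. If $j=\infty$, the term is zero. Otherwise $u_{i-1}\notin W_k^j$, so the cut $(k,j)$ is pending at the start of round $i$. As a move of least level was chosen, $\sigma_i\le\sigma_e^{1/j}$. The term is therefore $O(\theta^j\sigma_i^j)=O(\theta^2\sigma_e)$.

If $e=a$, these estimates give $f^k(h)\le C'\theta\epsilon_k$. If $e>a$, they give

$$f^k(h)\le C'\theta\epsilon_k-c'\theta\sigma_e+C'\theta^2\sigma_e.$$

Fix $\theta$ with $C'\theta\le\min\{1,c'/2\}$. Then $f^k(h)\le\epsilon_k$ in both cases. Finally, let $k\in E_q$ and $\epsilon_k=0$. Then $\tau_k=\sigma_e$, which is zero if $e=a$. So the last assertion holds with $c=c'\theta/2$. ∎

**Theorem 7.1.** *Let $f^0,\dots,f^m$ be convex and analytic, and let $\bar x$ be optimal for $(\mathrm P_0)$. Run the procedure with $0\in\mathcal K$ and $\epsilon_0=0$. Then the index 0 receives a label $\tau_0(\epsilon)$. There are constants $c,C>0$ such that*

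$$c\,\tau_0(\epsilon)\le\mu(0)-\mu(\epsilon)\le C\,\tau_0(\epsilon)$$

*for all sufficiently small $\epsilon\ge0$ in $R^m$. The label is either 0 or of the form $\epsilon_k^{1/N}$, where $k$ is a binding constraint and $N$ is 1 or an even integer.*

**Proof.** If 0 were never labelled, (iv) would give a feasible point with $f^0<0$, contrary to optimality. Every $h\in S(\epsilon)$ with $f^0(h)\le0$ satisfies

$$f^0(h)\ge c_0\cdot h\ge-C\tau_0,$$

by Lemma 7.1(a). Lemma 7.1(b) provides a point of $S(\epsilon)$ with $f^0\le-c\tau_0$. The form of the label is given by (i). ∎

**Remark 7.1.** Multipliers exist exactly when $\mu$ has bounded steepness at 0 [9]. So $\bar x$ is a Kuhn–Tucker point if and only if $\tau_0(t,\dots,t)\le t$ for small $t>0$. Otherwise $\mu(0)-\mu(t,\dots,t)$ has exact order $t^{1/N_0}$ for an even integer $N_0$. No rate strictly between $t$ and $\sqrt t$ can occur.

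Now omit the objective and take $\epsilon_k=t\in(0,1)$ for all $k$. The sequence of moves does not depend on $t$, and $\sigma_q=t^{1/N}$ for an integer $N$. If $\mathcal K=\emptyset$, put $N=1$.

**Theorem 7.2.** *Let the constraints be convex and analytic, let $\bar x\in S(0)$, and let $N$ be as above.*

(a) *On each bounded set, $\operatorname{dist}(x,S(0))\le C\,r(x,0)^{1/N}$ for some constant $C$.*

(b) *If $N>1$, there are $c>0$ and points $x_t$, tending to $\bar x$ as $t\downarrow0$, with $r(x_t,0)\le t$ and $\operatorname{dist}(x_t,S(0))\ge c\,t^{1/N}$.*

(c) *The integer $N$ does not depend on $\bar x$. It equals 1 if and only if the feasible points are regular.*

**Proof.** (a) It suffices to treat points $x$ for which $t=r(x,0)$ is small and positive. By Lemma 7.1(a), the projection $x'$ of $x$ on $V_q$ is within $O(t^{1/N})$ of $x$. It satisfies the constraints in $E_q$ with equality and violates the others by $O(t^{1/N})$. By (iv), $V_q$ contains a fixed point at which those others hold strictly. Moving $x'$ towards that point by a fraction $O(t^{1/N})$ of the distance gives a feasible point.

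(b) Letting $t\downarrow0$ in Lemma 7.1(a) shows that $S(0)\subset V_q$, whatever the value of $N$. If $N>1$, the last move is a cut. So $V_q\subsetneq V_{q-1}$, and $u_{q-1}\notin V_q$ by (iii). Take the two points of Lemma 7.1(b) with $\alpha_q=1$ and $\alpha_q=2$, the other $\alpha_i$ being 1. They differ by $\theta t^{1/N}u_{q-1}$. Hence one of them is at distance at least $c\,t^{1/N}$ from $V_q$.

(c) If two feasible points gave different integers, then (a) for the smaller would contradict (b) for the larger.

Since $S(0)\subset V_q$, property (iv) shows that $E_q$ is the set $\mathcal P^=$ of constraints vanishing on all of $S(0)$, and that $V_q=\bigcap_{k\in\mathcal P^=}D_k^=$. By [23, Theorem 6.1], applied to differentiable constraints, $\bar x$ is regular exactly when this subspace contains the cone

$$\{h:c_k\cdot h\le0\ (k\in\mathcal K)\}.$$

If $N=1$, there are no cuts, and by induction the cone lies in every $V_i$. If $N>1$, all admissions precede the first cut. The vector $u_i$ belonging to the last admission then lies in the cone, and by (iii) it does not lie in $V_q$. ∎

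**Corollary 7.1.** *For rational convex polynomials of fixed degree and a given rational feasible point, $N$ can be computed in polynomial time. If the point is optimal, the order of $\mu(0)-\mu(t^{w_1},\dots,t^{w_m})$ as $t\downarrow0$ can be computed in polynomial time for any given positive rationals $w_k$.*

**Proof.** Let $\pi$ be the restriction to $W_k^{j-2}$ of the homogeneous part of $g_k$ of degree $j$. It is the limit of $g_k(th)/t^j$, so it is convex and nonnegative, and its zero set is $W_k^j$. A finite convex function that is constant on a line is constant on every parallel line. Hence $W_k^j$ consists of those $v\in W_k^{j-2}$ for which the derivative of $\pi$ along $v$ is the zero polynomial. This is a linear system in $v$. For fixed degree, all the $W_k^j$ are thus found in polynomial time.

Each $V_i$ is an intersection of some of these subspaces and some hyperplanes $c_k^\perp$. Each level is zero or a power of $t$ whose rational exponent has polynomial length. There are at most $m+n+1$ rounds, and Lemma 2.2 applies to each. ∎

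**Example 7.1.** In [23, Example 6.1], the constraints binding at $\bar x=(0,0,1,\frac12\sqrt2,\frac12\sqrt2)$ are

$$f^1=e^{x_1}+x_2^2-1,\qquad f^3=x_1+x_4^2+x_5^2-1,$$

$$f^4=e^{-x_2}-1,\qquad f^5=(x_1-1)^2+x_2^2-1.$$

The admissions give $\tau_1=\tau_5=t$ and $V=\{h:h_1=0\}$. One cut, of level $t^{1/2}$, gives $V=\{h:h_1=h_2=0\}$ and $\tau_4=t^{1/2}$. No further move is pending. The feasible points, which were found to be irregular in [23], therefore all have exact error bound exponent $\frac12$.
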